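# Higher-Order Approximate Dynamic Programming for Power Management: A Phase Transition at the Cube Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid and diffusion models approximate a dynamic programming equation by Taylor expansions of first and second order. The expansion can be continued, which raises a question: *do approximations of ever higher order recover the relative value function?* We answer it for discrete-time speed scaling with power cost $\nu u^\varrho$. For every $\varrho>1$, an explicit series makes the Bellman error decay faster than any prescribed power of the queue length. The same is guaranteed for the direct error precisely when $\varrho>3$. For $\varrho<3$ the direct error approaches a periodic function of the draining time. For $\varrho=3$ the oscillation decays as $x^{-4\pi^2\nu\sigma^2}$, where $\sigma^2$ is the arrival variance. The oscillation is shown to be nonzero whenever $\nu$ or $\sigma$ is small.

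## 1. Introduction

Approximate dynamic programming requires a basis in which to represent the relative value function $h^*$. Chen et al. [1] obtain one from fluid and diffusion models. They justify it by bounding the Bellman error through a Taylor expansion, and then converting this into a bound on the direct error, the distance to $h^*$.

Nothing forces the expansion to stop at second order. Each further term improves the Bellman error, so one expects to obtain a complete asymptotic expansion of $h^*$. Whether this happens turns out to depend on the exponent in the power cost.

### 1.1. Main contributions

We consider the model of [1], with cost $x+\nu u^\varrho$ and bounded arrivals. We extend the fluid value function to a series in powers of $x$, with at most one logarithm, that solves the optimality equation to all orders. Under a mild nondegeneracy condition on the arrivals there are three regimes.

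- If $\varrho>3$, the series plus a constant is a complete asymptotic expansion of $h^*$. This includes lattice arrivals.
- If $\varrho=3$, the first term missed by the series is a sinusoid with amplitude proportional to $x^{-4\pi^2\nu\sigma^2}$.
- If $\varrho<3$, the series misses a periodic term that does not decay.

We identify the oscillation in the limit of small variance. It follows that for $\varrho<3$ and small $\nu$, no finite basis built from powers, exponentials and logarithms has a direct error tending to zero.

### 1.2. Dynamic speed scaling

The classical model of processor power is cubic in the speed, while measured exponents are closer to two [1, 4]. The classical model is therefore exactly critical, and the quadratic model is in the oscillatory regime.

The threshold has a simple informal explanation. The marginal value of a job is roughly the number of slots needed to drain the queue. Slots are indivisible, so the cost of the last few depends on the fractional part of this number. With $n$ slots remaining, the speed is of order $n^{1/(\varrho-1)}$, and one slot's arrivals perturb the draining time by order $\sigma n^{-1/(\varrho-1)}$. The fractional part should be forgotten exactly when

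$$\sum_n n^{-2/(\varrho-1)}=\infty,\qquad\text{that is, when }\varrho\ge3 .$$

### 1.3. Related work

The closest result is [1, Proposition 3.1]. For $\varrho=2$ it places the direct error of the fluid value function between $-O(1)$ and $O(x)$. Fluid approximations of value functions are developed in [2], and continuous-time speed scaling is studied in [3, 4].

Braverman, Gurvich and Huang [5] bound the error of second-order Taylor approximations to discounted problems. Abeille, Bouchard and Croissant [6] construct higher-order corrections in a small jump-size parameter, assuming solvability of auxiliary equations. Here the model is fixed and the state grows. I know of no earlier result identifying the periodic term or the threshold.

Loss of memory for one-dimensional processes is the subject of Rösler's work on tail $\sigma$-fields [7], and periodic fluctuations are familiar in the analysis of algorithms [8]. The proofs borrow several standard ideas:

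- the comparison of direct and Bellman errors in [1, Proposition 2.2];
- the Euler equation of storage models [9];
- the Ornstein–Mineka coupling of random walks [10];
- Prouhet's cancellation by Thue–Morse words [11];
- an iteration over scales in the style of Campanato.

### 1.4. Paper organization

Section 2 introduces the model and the series. Section 3 states the main results, and Section 4 specializes them to quadratic cost. Section 5 concludes. The main proofs are in the appendices.

## 2. Optimal control

### 2.1. Dynamic programming equations

The queue evolves on $\mathbb R_+$ according to

$$X(t+1)=X(t)-U(t)+A(t+1),\qquad 0\le U(t)\le X(t).$$

The cost is $c(x,u)=x+\mathcal P(u)$, where $\mathcal P(u)=\nu u^\varrho$, $\nu>0$ and $\varrho>1$. The first assumption below holds throughout. The second is imposed only where stated.

**A1.** The arrivals are i.i.d. on $[0,N]$, with mean $\alpha$ and variance $\sigma^2$.

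**A2.** Their law has at least two atoms, or a nonzero absolutely continuous part.

Write $\bar f(y)=\mathsf E f(y+A)$ and

$$Tf(x)=\min_{0\le u\le x}\{c(x,u)+\bar f(x-u)\}.$$

As in [1], the relative value function is obtained by value iteration: $V_0=0$ and $V_{n+1}=TV_n$.

**Proposition 2.1.** *The functions $V_n-V_n(0)$ converge to a convex $C^1$ function $h^*$, with $0\le h^*(x)\le x+\mathcal P(x)$. It satisfies the average cost optimality equation*

$$Th^*=h^*+\eta^*,\tag{2.1}$$

*where $\eta^*=\bar h^*(0)$ is the minimal average cost. The minimizing policy $\phi^*$ satisfies $\phi^*(x)\ge N+1$ beyond a threshold depending only on $\varrho,\nu,N$.*

The *direct error* of a function $H$ is $h^*-H$. Its *Bellman error*, centered here at $\eta^*$, is $TH-H-\eta^*$.

### 2.2. Approximation architectures

Put

$$\beta=1-\frac1\varrho,\qquad \gamma=\frac1{\varrho-1},\qquad z=(z_1,z_2)=(x^{-1/\varrho},x^{-\beta}).$$

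The inverse of $\mathcal P'$ is $s(p)=bp^\gamma$, where $b=(\nu\varrho)^{-\gamma}$. The parameter $z_1$ compares the arrivals with the speed, and $z_2$ compares one slot with the draining time.

Given coefficients $a_{jk}$ with $a_{00}>0$, let $H_m$ be the termwise antiderivative, without constant term, of

$$H_m'(x)=x^\beta\sum_{j+k\le m}a_{jk}z_1^jz_2^k .$$

We use this formula on a half-line where $H_m',H_m''>0$, and extend it to the left by its tangent line.

**Proposition 2.2.** *There are recursively computable coefficients $a_{jk}$, polynomial in $\eta^*$ and the moments of $A$, such that for every $m$,*

$$TH_m-H_m-\eta^*=O(x|z|^{m+1}),\qquad x\to\infty .$$

The first member, $H_0$, is the fluid value function $J^*$ of [1, Appendix A].

## 3. Direct error in the power management model

### 3.1. The three regimes

We call $q=H_m'(x)\sim a_{00}x^\beta$ the *phase*. It plays the role of the draining time.

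**Proposition 3.1.** *The following hold as $x\to\infty$, with $c_0$, $c_1$ and $\Psi$ independent of $m$.*

*(i) If $\varrho>3$ and A2 holds, there is $c_0\in\mathbb R$ such that for every $M$ and all sufficiently large $m$,*

$$h^*(x)=H_m(x)+c_0+O(x^{-M}).$$

*(ii) If $\varrho=3$ and A2 holds, put $\lambda=6\pi^2\nu\sigma^2$. There are $c_0\in\mathbb R$ and $c_1\in\mathbb C$ such that for all sufficiently large $m$ and some $\varepsilon>0$,*

$$h^*(x)=H_m(x)+c_0+q^{-\lambda}\,\mathrm{Re}(c_1e^{2\pi iq})+O(q^{-\lambda-\varepsilon}).$$

*(iii) If $\varrho<3$, there is a continuous function $\Psi$ of period one such that for all sufficiently large $m$ and some $\varepsilon>0$,*

$$h^*(x)=H_m(x)+\Psi(q)+O(q^{-\varepsilon}).$$

In (ii) we have $q\asymp x^{2/3}$, so $q^{-\lambda}\asymp x^{-4\pi^2\nu\sigma^2}$.

### 3.2. The impact of variability

Let $\zeta$ be the Hurwitz zeta function and put $p_0=\mathcal P'(\alpha)$. Define a function of period one by

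$$\Psi_\alpha(p)=-\frac{b}{\gamma+1}\zeta(-\gamma-1,p)-\frac\alpha2p(p-1)+\mathcal P(\alpha)p,\qquad p_0<p\le p_0+1.\tag{3.1}$$

**Proposition 3.2.** *Fix $\varrho\le3$, $\nu$ and $N$. Consider a sequence of arrival laws with means tending to $\alpha$ and variances tending to zero.*

*(i) If $\varrho<3$, then $\Psi$ converges uniformly to $\Psi_\alpha$ plus a constant, and $\Psi_\alpha$ is not constant.*

*(ii) If $\varrho=3$ and the laws satisfy A2, then $c_1\to2\int_0^1\Psi_\alpha(p)e^{-2\pi ip}\,dp\neq0$.*

*Consequently there is $\sigma_0(\varrho,\nu,N)>0$ such that $\Psi$ is nonconstant, respectively $c_1\ne0$, whenever $\sigma\le\sigma_0$.*

With deterministic arrivals, the term $\Psi_\alpha$ is present for every $\varrho$ (Lemma E.1). Arbitrarily weak noise satisfying A2 erases it to all orders when $\varrho>3$. When $\varrho<3$, weak noise barely changes it.

### 3.3. Consequences for the choice of basis

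A *log-exp function* is a function on a half-line built from $x$ and real constants by finitely many arithmetic operations, exponentials and logarithms. Examples include every $H_m$ and every linear combination of the basis functions in [1]. Hardy [12] proved that such a function is eventually monotone and of one sign.

**Corollary 3.3.** *Fix an arrival law satisfying A1 and A2. The following are equivalent:*

*(a) $\varrho>3$.*

*(b) For every $\nu>0$ and every $M$, some log-exp function $g$ satisfies $h^*-g=O(x^{-M})$.*

*For $\varrho\le3$, approximation to all orders fails for every sufficiently small $\nu$. For $\varrho<3$ and any $\nu$,*

$$\min_{g\ \text{log-exp}}\ \limsup_{x\to\infty}|h^*(x)-g(x)|=\tfrac12(\max\Psi-\min\Psi).\tag{3.2}$$

By Fejér's theorem, adding finitely many basis functions $\cos2\pi kq$ and $\sin2\pi kq$ makes the limiting error as small as desired.

## 4. The quadratic case

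Take $c(x,u)=x+\frac12u^2$, the main example in [1]. Put

$$y=\sqrt{2x-2\eta^*+\alpha^2+\tfrac1{12}},\qquad H=\tfrac13y^3+\tfrac12(\alpha+\tfrac12)y^2+\tfrac12\sigma^2\log y .$$

The input $u=y+\alpha-\frac12$ sends $y^2$ to $(y-1)^2+2(A-\alpha)$. It satisfies the first-order condition for $TH$ up to $O(y^{-2})$, and substitution gives a Bellman error of $O(1/x)$. The recursion in Appendix A then gives $H_m'-H'=O(x^{-3/2})$ for $m\ge3$. Proposition 3.1(iii) becomes

$$\begin{aligned}h^*(x)={}&\tfrac13(2x)^{3/2}+(\alpha+\tfrac12)x+\bigl(\tfrac12\alpha^2+\tfrac1{24}-\eta^*\bigr)\sqrt{2x}+\tfrac14\sigma^2\log x\\&+\Psi\bigl(\sqrt{2x}+\alpha+\tfrac12\bigr)+o(1).\end{aligned}$$

Let $B_3(t)=t(t-\frac12)(t-1)$, so that $\zeta(-2,t)=-B_3(t)/3$. As $\sigma\to0$, the periodic term tends, up to a constant, to

$$\tfrac16B_3\bigl(\{\sqrt{2x}+\tfrac12\}\bigr),$$

where braces denote the fractional part.

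The extreme values of $B_3$ on $[0,1]$ are $\pm\sqrt3/36$. By the scaling relation (E.3), for any fixed arrival law and cost $x+\nu u^2$, the error (3.2) is asymptotic to $\sqrt3/(432\nu)$ as $\nu\to0$.

## 5. Concluding remarks

Higher-order Taylor corrections control the Bellman error for every power law. They are guaranteed to control the direct error only above the cube law. This conclusion concerns large queues, and does not address the steady-state mean-square error minimized by TD-learning.

Two points remain open. Nonvanishing of the oscillation is proved only for small variance or small $\nu$, so cancellation at other parameter values is not excluded. Also, Proposition 3.1(i) and (ii) do not cover singular continuous laws, with or without a single added atom.

## List of symbols and definitions

| Symbol | Meaning |
|---|---|
| $H$, $q$ | $H_m$ and the phase $H_m'$ |
| $w$, $e$ | Direct and Bellman errors of $H$ |
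| $\phi$, $Y$ | Minimizer in $TH$, and $Y(x)=x-\phi(x)$ |
| $P$, $P^*$ | Transition kernels under $\phi$ and $\phi^*$ |
| $p^*$ | $\mathcal P'(\phi^*)$ |
| $\Omega(r)$ | Oscillation (supremum minus infimum) of $w$ on $\{q\ge r\}$ |
| $\gamma_0$ | $\min(\gamma,1)$ |

Functions of large $x$ are also regarded as functions of $q$. Primes on them denote derivatives in $x$.

## Appendix A. The value function and its approximations

**Proof of Proposition 2.1.** Let $f$ be convex, nondecreasing and $C^1$. The minimizer $\phi_f$ in $Tf$ is unique, and is characterized by

$$\mathcal P'(\phi_f(x))=\min\{\mathcal P'(x),\,\bar f'(x-\phi_f(x))\}.\tag{A.1}$$

Hence $\phi_f(x)$ and $x-\phi_f(x)$ are nondecreasing, so $\phi_f$ is 1-Lipschitz. Also, $f'\le g'$ implies $\phi_f\le\phi_g$.

The function $Tf(x)-x$ is an infimal convolution of convex functions, and (A.1) is a continuous choice of its subgradient. Thus $Tf$ is convex and $C^1$, with

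$$(Tf)'=1+\mathcal P'(\phi_f).\tag{A.2}$$

Since $V_1'\ge V_0'$, the policies $\phi_{V_n}(x)\le x$ increase with $n$ and converge locally uniformly. By (A.2), $V_n-V_n(0)$ converges together with its derivative, and $0\le h^*\le x+\mathcal P(x)$. Moreover $V_{n+1}(0)-V_n(0)\to\bar h^*(0)$, which gives (2.1).

No policy has average cost below $\eta^*$, because $V_n(x)\ge V_n(0)$. Iterating (2.1) and using $h^*\ge0$ shows that $\phi^*$ attains $\eta^*$.

Finally, suppose $\phi^*(x)<N+1\le x$. Then (A.1) and (A.2) give $p^*(x)\ge1+p^*(x-N-1)$. Iterating yields $\lfloor x/(N+1)\rfloor\le p^*(x)<\mathcal P'(N+1)$, which bounds $x$. ∎

**Proof of Proposition 2.2.** Write $H'=x^\beta Q(z)$, $u=vx^{1/\varrho}$ and $\chi=1+tz_2(Az_1-v)$. Integrating $H'$ from $x$ to $x-u+A$ gives

$$c(x,u)+\bar H(x-u)-H(x)-\eta^*=x\,\Gamma(v,z),$$

where

$$\Gamma=1-\eta^*z_1z_2+\nu v^\varrho+\mathsf E\Bigl[(Az_1-v)\int_0^1\chi^\beta Q(z_1\chi^{-1/\varrho},z_2\chi^{-\beta})\,dt\Bigr].$$

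Set $v_0=(\nu(\varrho-1))^{-1/\varrho}$ and $a_{00}=\mathcal P'(v_0)$. Then $\Gamma$ is analytic near $(v_0,0)$, and $\Gamma(v,0)=1+\nu v^\varrho-a_{00}v$ has a nondegenerate minimum of value zero at $v_0$.

The implicit function theorem gives an analytic critical point $v(z)$, with critical value $\Gamma^*(z)$. By convexity of $H$ it is the global minimizer. Therefore

$$\phi(x)=x^{1/\varrho}v(z),\qquad e(x)=x\,\Gamma^*(z).\tag{A.3}$$

Add to $Q$ a homogeneous polynomial $\tilde Q$ of degree $d\ge1$. This changes $\Gamma$ by $-v\tilde Q+O(|z|^{d+1})$. Both minimizers are $v_0+O(|z|)$, so $\Gamma^*$ changes by $-v_0\tilde Q+O(|z|^{d+1})$.

For $d=1,2,\dots$ in turn, take $\tilde Q$ to be $1/v_0$ times the degree-$d$ part of $\Gamma^*$. After $m$ steps, $\Gamma^*=O(|z|^{m+1})$. All the Taylor coefficients involved are polynomials in $\eta^*$ and the moments of $A$. ∎

## Appendix B. Error bounds

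Fix an integer $M\ge2\gamma+2$. By (A.3), for all sufficiently large $m$,

$$|e|+x|e'|\le Cq^{-M-1}.$$

All estimates are for large $x$. In this appendix, constants and thresholds depend only on $\varrho,\nu,N,M,m$. This is possible because $\eta^*\le N+\mathcal P(N)$ and $\Gamma$ is bounded on a fixed complex neighborhood of $(v_0,0)$, uniformly over arrival laws.

We have $x\asymp q^{1+\gamma}$ and $|z|\asymp q^{-\gamma_0}$. Since $\beta a_{00}v_0=1$,

$$H''=\frac{1+O(q^{-\gamma_0})}{bq^\gamma},\qquad H'''=O(q^{-1-2\gamma}).$$

Under $P$, write the next phase as $q-1+\Delta$. Equations (A.1) and (A.2) give $q+e'=1+Pq$. Together with a Taylor expansion of $H'$ about $Y(x)$, this yields

$$\mathsf E\Delta=e',\qquad|\Delta|\le Cq^{-\gamma},\qquad \mathsf E\Delta^2=\sigma^2b^{-2}q^{-2\gamma}+O(q^{-2\gamma-\gamma_0}).\tag{B.1}$$

In particular, each step lowers the phase by between $\frac12$ and $\frac32$.

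For bounded stopping times $\tau$ we use the identity

$$f(X(0))=\mathsf Ef(X(\tau))+\mathsf E\sum_{t<\tau}(f-Pf)(X(t)).\tag{B.2}$$

If the phase stays above $r$ and $|f-Pf|\le Bq^{-1-a}$ before $\tau$, with $a>0$, then the sum is $O(Br^{-a})$. A chain started above phase $r$ must visit $[r,r+2)$, and can be stopped there.

The next lemma shows that $w$ solves a linear equation, up to an error that is summable relative to its own oscillation.

**Lemma B.1.** *The function $w$ is bounded, and*

$$|w'|^2\le Cq^{-\gamma-\gamma_0}(\log q)\,\Omega(q-1),\tag{B.3}$$

$$|w-Pw|\le Cq^{-1-\gamma_0/2}\,\Omega(q-3)+Cq^{-M-1}.\tag{B.4}$$

*Proof.* Since $w-e=Th^*-TH$, exchanging the two minimizers gives

$$P^*w\le w-e\le Pw.\tag{B.5}$$

Outside a bounded interval, both chains decrease by at least one per step and $|e|\le Cx^{-2}$. Iterating (B.5) until that interval is reached shows that $w$ is bounded.

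We need an interpolation inequality. Suppose $f$ has oscillation at most $\omega$ on $[x-d,x+d]$, and $f'(t)-\Lambda t$ is nonincreasing there. Comparing $f(x\pm d)$ with $f(x)$ gives

$$|f'(x)|\le\omega/d+\Lambda d/2.\tag{B.6}$$

By convexity of $h^*$, this applies to $-w$ with $\Lambda=Cq^{-\gamma}$ and $d=q^{\gamma/2}$. Hence $w'=O(q^{-\gamma/2})$, and

$$p^*=q-1+O(q^{-\gamma/2}),\qquad\phi^*=s(p^*)=bq^\gamma(1+O(1/q)).$$

Next we bound the slope of $p^*$. Suppose $p^*$ varies by $O(q^{-\kappa})$ on intervals of length $N$. We have just shown this for $\kappa=\gamma/2$. With $y=x-\phi^*(x)$, equation (A.1) reads

$$p^*(x)=1+\mathsf Ep^*(y+A).\tag{B.7}$$

So $p^*(x)-p^*(y+a)=1+O(q^{-\kappa})$ for all $a\in[0,N]$, and

$$\phi^*(x)-\phi^*(y+a)=s'(p^*(x))\bigl(1+O(q^{-\kappa}+q^{-1})\bigr).\tag{B.8}$$

For $0<x'-x\le1$, define the inverse slope

$$I(x,x')=\frac{x'-x}{p^*(x')-p^*(x)}\in(0,\infty].$$

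If it is finite, put $y'=x'-\phi^*(x')$. Then $0<y'-y\le1$. Splitting $x'-x$ into increments of $\phi^*$ and of $y$, and using (B.7), gives

$$I(x,x')=s'(p^*(x))(1+O(1/q))+\frac1{\mathsf E[1/I(y+A,y'+A)]}.$$

Combining this with (B.8),

$$I(x,x')-\phi^*(x)\ge\inf_{0\le a\le N}\bigl\{I(y+a,y'+a)-\phi^*(y+a)\bigr\}-Cq^{\gamma-1}(q^{-\kappa}+q^{-1}).$$

Each application lowers the phase by at least $\frac12$, and $I-\phi^*$ is bounded below on bounded sets. Therefore

$$I(x,x')\ge\phi^*(x)-C\sum_{1\le n\le q}n^{\gamma-1}(n^{-\kappa}+n^{-1}).$$

For $\kappa=\gamma/2$ the sum is $o(q^\gamma)$. Thus $p^*$ has slope $O(q^{-\gamma})$, and we may repeat the argument with $\kappa=\gamma$. The sum is then $O(q^{\gamma-\gamma_0}\log q)$. It follows that $w'$ is locally Lipschitz, with

$$w''\le\Lambda:=Cq^{-\gamma-\gamma_0}\log q\quad\text{almost everywhere}.$$

Apply (B.6) with $\omega=\Omega(q-1)$ and $d=\sqrt{\omega/\Lambda}$; the case $\omega=0$ is trivial. Since $d=o(q^\gamma)$, the interval lies within phases $q\pm1$. This proves (B.3).

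Finally, (A.2) gives $\mathcal P'(\phi^*)-\mathcal P'(\phi)=w'-e'$, so

$$|\phi^*-\phi|\le Cq^{\gamma-1}|w'-e'|.$$

The two outer terms of (B.5) differ by at most $|\phi^*-\phi|\sup|w'|$, with the supremum over phases in $[q-2,q]$. Now (B.3) gives (B.4). ∎

**Proof of Proposition 3.1(iii).** Here $\gamma>\frac12$. Start the chain $P$ at phase $r+n$, where $n\ge0$ is an integer. Put

$$Z_t=q(X(t))-(r+n-t),\qquad\tau=n\wedge\min\{t:|Z_t|>1\}.$$

By (B.1), the stopped process is a martingale plus a drift of total size $O(r^{-M})$. Hence

$$\mathsf EZ_\tau^2\le C\sum_{k\ge0}(r+k)^{-2\gamma}\le Cr^{1-2\gamma}.$$

On $\{|Z_\tau|\le1\}$ the final phase is $r+Z_\tau$. By (B.3), $|dw/dq|^2\le Cq^{\gamma-\gamma_0}\log q$. Using (B.2), (B.4) and Chebyshev's inequality, we obtain

$$|w(r+n)-w(r)|\le C\Bigl(r^{-\gamma_0/2}+r^{1-2\gamma}+\sqrt{r^{1-\gamma-\gamma_0}\log r}\Bigr).$$

Since $\gamma+\gamma_0>1$, this is $O(r^{-\varepsilon})$, uniformly in $n$ and in the arrival law. The limit $\Psi(r)=\lim_nw(r+n)$ therefore exists, is continuous and periodic, and satisfies the stated estimate.

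Here and in the other two cases, independence of $m$ follows because $H_{m+1}-H_m$ and its derivative decay at a polynomial rate that tends to infinity with $m$. ∎

## Appendix C. Coupling at every polynomial scale

For lattice arrivals, the laws of two copies of the chain can be mutually singular. We show that the copies can nevertheless be brought within any prescribed negative power of $q$. Constants in this appendix may depend on the arrival law.

A block of arrivals acts on the state by a composition of maps $x\mapsto Y(x)+a$. Given two atoms $a<a'$, define

$$F_0=Y+a,\quad G_0=Y+a',\qquad F_{j+1}=G_j\circ F_j,\quad G_{j+1}=F_j\circ G_j .$$

The maps $F_j$ and $G_j$ correspond to the two Thue–Morse words of length $2^j$.

**Lemma C.1.** *Let $D_j=G_j-F_j$. There are constants $d_j\ne0$ such that $D_j(x)\sim d_jx^{-j\beta}$ and $xD_j'/D_j\to-j\beta$.*

*Proof.* Let $\mathcal S^k$ be the class of functions $x^kf(z)$ with $f$ analytic at the origin, and call $f(0)$ the leading coefficient. Differentiation maps $\mathcal S^k$ into $\mathcal S^{k-1}$ and multiplies the leading coefficient by $k$.

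If $g\in\mathcal S^{1/\varrho}$, then $g/x$ is $z_2$ times an analytic function. Substituting $x+g(x)$ for $x$ therefore preserves each class and its leading coefficients. By (A.3), $x-F_j$ and $x-G_j$ belong to $\mathcal S^{1/\varrho}$, with leading coefficient $2^jv_0$.

We have $D_0=a'-a$ and

$$D_{j+1}=D_j\int_0^1\bigl[F_j'(F_j+tD_j)-1\bigr]dt+(x-F_j)\int_0^1D_j'\bigl(x+t(F_j-x)\bigr)dt .$$

By induction $D_j\in\mathcal S^{-j\beta}$, with

$$d_{j+1}=-2^jv_0(1/\varrho+j\beta)\,d_j\ne0.\qquad∎$$

**Lemma C.2.** *Assume A2. For each $\theta>0$ there is $\delta>0$ such that the following holds for large $r$. Let $x,x'$ have phases in $[2r,2r+3]$, with $|x-x'|\le\delta\sqrt r$. Then copies $X,X'$ of the chain $P$ started there can be coupled so that*

$$\mathsf P\{|X(n)-X'(n)|>r^{-M}\}\le\theta,\qquad n=\lfloor r/2\rfloor .$$

*Proof.* Until time $n$, all phases lie in $[r+3,3r]$. In this range $1-Y'\asymp1/r$, so common arrivals never increase the distance between the copies.

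A *move* is a coupling of one block of arrivals. With equal positive probabilities, the copies receive a pair of maps $(F,G)$ or $(G,F)$. Otherwise they receive a common block, drawn from the remaining part of the block's law. Put $D=G-F$.

- If there are two atoms, a move of level $j$ uses $(F_j,G_j)$. Then $|D|\asymp r^{-j}$.
- If there is an absolutely continuous part with density $f$, continuity of translation in $L^1$ gives $a_*,c_*>0$ such that $\int\min(f(t),f(t+a))\,dt\ge2c_*$ for $0<a\le a_*$. A move of size $a$ uses $(Y+t,Y+t+a)$, with $t$ drawn from this overlap, normalized. Each order has probability $c_*$, and $D=a$.

Let $Z=(X'-X)/D(X)$. Over a block, the ratio of the old value of $D(X)$ to the new one lies in $[1-C/r,1]$, by Lemma C.1 or because $D$ is constant. A common block therefore sends $Z$ to $(1-\kappa)Z$, where $c/r\le\kappa\le C/r$. A move gives

$$Z\mapsto(1-\kappa)Z+\xi+O(1/r).\tag{C.1}$$

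Here the variables $\xi$ are the steps of a lazy symmetric simple random walk. The constants may depend on $j$, but not on $a$.

First use moves of level zero, or of size $a_*$, until $|Z|\le1$. Suppose for example that $Z_0>1$. Up to that time, and for $t\le r/4$, we have $Z_t\le Z_0+\sum_{i\le t}\xi_i+C$. The process cannot jump across $[-1,1]$. Since $Z_0=O(\delta\sqrt r)$, the reflection principle and the central limit theorem show that for small $\delta$ this stage ends within $r/4$ steps with probability at least $1-\theta/2$.

We now perform $J=M+1$ rounds, each gaining a factor $O(1/r)$. Each takes at most $r/(4J)$ steps and fails with probability at most $\theta/(2J)$. We use two facts. The walk hits any fixed integer within a bounded number of moves with probability as close to one as desired. Over a bounded number of moves from a bounded starting point, $Z$ follows the walk up to $O(1/r)$.

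In the absolutely continuous case, take $a$ to be the current distance, unless the copies have already met. Then $Z=\pm1$. Make moves until the walk has traveled $\mp1$. The new distance is $O(a/r)$.

In the atomic case, round $j$ starts with $|Z|\le K_j$ at level $j$, where $K_0=1$. Choose a large integer $L>K_j$ and proceed in three steps.

1. Make moves until $|Z|\ge L$. At that time $|Z|\le L+2$.
2. Use common blocks until $|Z|\le L$. This takes at most $2r/(cL)+1$ blocks, and ends with $|Z|=L+O(1/r)$.
3. Make moves until the walk has traveled $L$ units in the direction of zero. Then $Z=O(1/r)$.

Taking $L$ large, independently of $r$, meets the time limit. Steps 1 and 3 are allowed a number of moves that is independent of $r$ and large enough to meet the failure bound. The final distance is $O(r^{-j-1})$, which supplies the constant $K_{j+1}$.

After $J$ rounds the distance is $O(r^{-M-1})$. From then on, or after any failure, use common arrivals. ∎

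Suppose $f$ has oscillation at most $\omega$ and $|f'|\le\Lambda$ on $\{q\ge r\}$, and $|f-Pf|\le B$ on $\{q\ge r+3\}$. For $x,x'$ as in Lemma C.2, equation (B.2) gives

$$|f(x)-f(x')|\le\theta\omega+\Lambda r^{-M}+rB.\tag{C.2}$$

**Proof of Proposition 3.1(i).** Here $\gamma<\frac12$. The states with phase in $[2r,2r+2]$ form an interval of length $O(r^\gamma)=o(\sqrt r)$, so (C.2) applies to every pair of them. Use it with $f=w$ and (B.4). Then apply (B.2) to chains started higher and stopped in this interval. The result is

$$\Omega(2r)\le(\theta+Cr^{-\gamma_0/2})\,\Omega(r)+Cr^{-M}.$$

Taking $\theta=2^{-M-2}$ gives $(2r)^M\Omega(2r)\le\frac12r^M\Omega(r)+C$ for large $r$. Hence $\Omega(r)=O(r^{-M})$, and $w=c_0+O(q^{-M})$. Since $M$ is arbitrary, this proves the claim. ∎

## Appendix D. The cube law

Now $\gamma=\gamma_0=\frac12$ and $b^{-2}=3\nu$. Take $M\ge\lambda+1$ and define

$$g_k(q)=q^{-\lambda k^2}e^{2\pi ikq},\qquad\hat f_R(k)=\int_R^{R+1}f(q)e^{-2\pi ikq}\,dq .$$

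For $|k|\le\sqrt q$, equation (B.1) gives

$$\frac{Pg_k}{g_k}=\mathsf E\Bigl[\Bigl(1+\frac{\Delta-1}q\Bigr)^{-\lambda k^2}e^{2\pi ik\Delta}\Bigr]=1+\frac{(\lambda-6\pi^2\nu\sigma^2)k^2}{q}+O(|k|^3q^{-3/2}).\tag{D.1}$$

The middle term vanishes by the choice of $\lambda$.

**Lemma D.1.** *Let $R$ be large, $R^{-1/4}\le\delta\le\frac12$ and $1\le n\le\sqrt R$. Let $f$ be continuous, with $|f|\le S$ and $|f-Pf|\le Bq^{-5/4}$ for $q\ge R-1$. Suppose $|f(q)-f(q')|\le\omega$ whenever $q,q'\in[R-1,R+2]$ and $|q-q'|\le\delta$. Then for $q\ge R$,*

$$\Bigl|f-\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\hat f_R(k)R^{\lambda k^2}g_k\Bigr|\le C\Bigl(\omega+BR^{-1/4}+\frac S{n\delta}+\frac{Sn^4}{\sqrt R}\Bigr).$$

*The constants are uniform over arrival laws on $[0,N]$.*

*Proof.* Put $\omega'=\omega+BR^{-5/4}$. Since $Pf(q+1)=\mathsf Ef(q+\Delta)$ with $|\Delta|\le\delta$, we have $|f(q+1)-f(q)|\le\omega'$ on $[R,R+1]$.

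The periodic extension of $f|_{[R,R+1)}$ is thus within $\omega'$ of $f$ on $[R,R+2)$. It varies by at most $3\omega'$ over distance $\delta$, so its $n$th Fejér mean approximates it within $3\omega'+CS/(n\delta)$.

Let $g$ be the sum in the statement. On $[R,R+2)$ it differs from this Fejér mean by $O(Sn^3/R)$. By (D.1), $|g-Pg|\le CSn^4q^{-3/2}$ for $q\ge R$. Apply (B.2) to $f-g$, stopping in $[R,R+2)$. ∎

**Proof of Proposition 3.1(ii).** By A2, $\lambda>0$. Choose $K\ge4$ so that

$$2\sum_{k\ge2}(K/3)^{-\lambda k^2}\le\tfrac14K^{-\lambda},$$

and put $r_j=K^jr_0$ with $r_0$ large. We construct $\psi_j=c_{0,j}+\mathrm{Re}(c_{1,j}g_1)$ inductively, starting from $\psi_0=0$. Set

$$f=w-\psi_j,\qquad S_j=\sup_{q\ge r_j}|f|,\qquad B_j=S_j+(1+|c_{1,j}|)r_j^{-\lambda}.$$

Then $\Omega(r_j)\le2B_j$. By (B.4) and (D.1), $|f-Pf|\le CB_jq^{-5/4}$ for $q\ge r_j+3$. Also $|f'|\le C(1+|c_{1,j}|)$.

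Since $dx/dq\asymp\sqrt q$, inequality (C.2) verifies the hypothesis of Lemma D.1 with $R=2r_j+1$, some $\delta=\delta(\theta)>0$, and

$$\omega=2\theta S_j+CB_jr_j^{-1/4}.$$

Fix $n\ge1/(\theta\delta)$. Define $\psi_{j+1}$ by adding to $\psi_j$ the terms $k=0,\pm1$ of the sum in that lemma. With $\tilde S_j=r_j^\lambda S_j$,

$$|c_{0,j+1}-c_{0,j}|\le S_j,\qquad|c_{1,j+1}-c_{1,j}|\le2\cdot3^\lambda\tilde S_j.\tag{D.2}$$

For $q\ge r_{j+1}$, the terms with $|k|\ge2$ total at most $\frac14K^{-\lambda}S_j$. The error in the lemma is at most $C\theta S_j+C_\theta B_jr_j^{-1/4}$. Choose $\theta$ with $C\theta\le\frac14K^{-\lambda}$. Then

$$\tilde S_{j+1}\le\tfrac12\tilde S_j+Cr_j^{-1/4}(1+|c_{1,j}|+\tilde S_j).\tag{D.3}$$

By (D.2) and (D.3), the quantity $1+|c_{1,j}|+4\cdot3^\lambda\tilde S_j$ grows by a factor of at most $1+Cr_j^{-1/4}$ at step $j$. It is therefore bounded, and (D.3) gives $\tilde S_j=O(r_j^{-\varepsilon})$ for some $\varepsilon>0$.

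Now (D.2) gives limits $c_0,c_1$ with $c_{0,j}=c_0+O(r_j^{-\lambda-\varepsilon})$ and $c_{1,j}=c_1+O(r_j^{-\varepsilon})$. Using these estimates for $r_j\le q\le r_{j+1}$ completes the proof. ∎

## Appendix E. Nonvanishing of the oscillation

We use three standard facts [13, §25.11]:

- $\zeta(a,p)-\zeta(a,p+1)=p^{-a}$.
- $\partial_p\zeta(a,p)=-a\,\zeta(a+1,p)$.
- As $p\to\infty$, $\zeta(a,p)$ has a complete asymptotic expansion in the powers $p^{1-a-k}$, $k\ge0$.

**Lemma E.1.** *Let $A\equiv\alpha$ and $\varrho>1$. The optimality equation has only one convex nondecreasing $C^1$ solution vanishing at zero, and*

$$w=\Psi_\alpha(q)+\text{constant}+o(1).$$

*The function $\Psi_\alpha$ is not constant. For $\varrho=3$, its first Fourier coefficient is nonzero.*

*Proof.* Let $(h,\eta)$ be such a solution. If $\phi_h(\alpha)<\alpha$, then (A.1) and (A.2) give

$$h'(\alpha)-1=h'(2\alpha-\phi_h(\alpha))\ge h'(\alpha),$$

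a contradiction. So $\phi_h(\alpha)=\alpha$ and $h'(\alpha)=1+p_0$. The equation at $0$ and at $\alpha$ gives $\eta=h(\alpha)=\alpha+\mathcal P(\alpha)$.

For $p\ge0$, put $L(p)=\sup_{x\ge0}\{(1+p)x-h(x)\}$. The convex conjugate of $\mathcal P$ is $\mathcal P^*(p)=bp^{\gamma+1}/(\gamma+1)$, and the optimality equation becomes

$$L(p)=\eta+\mathcal P^*(p)-\alpha p+\sup_{x\ge\alpha}\{px-h(x)\}.$$

Thus $L=\mathcal P^*$ on $[0,p_0+1]$, and

$$L(p)-L(p-1)=\mathcal P^*(p)-\alpha p+\eta,\qquad p\ge p_0+1.\tag{E.1}$$

This determines $L$, and hence $h$, since $h'\ge1$.

The function

$$L_0(p)=-\frac b{\gamma+1}\zeta(-\gamma-1,p+1)-\frac\alpha2p(p+1)+\eta p$$

also satisfies (E.1). So $L_0-L$ is continuous and periodic on $[p_0,\infty)$. Evaluating it on the first period shows that it equals $\Psi_\alpha$.

For large $x$, let $y$ attain the supremum defining $L(q-1)$. Convexity of $H$ gives

$$w(y)\le qx-H(x)-L(q-1)\le w(x).$$

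Since $H'(y)=q-w'(y)$, we have $|y-x|\le Cq^\gamma|w'(y)|$. By (B.3), $w(y)-w(x)\to0$. Therefore

$$w(x)=\Psi_\alpha(q)+\bigl[xH'(x)-H(x)-L_0(H'(x)-1)\bigr]+o(1).$$

By the expansion of $\zeta$ and the binomial series, the bracket is a finite linear combination of real powers of $x$ and of $\log x$, plus $o(1)$. It is bounded because $w$ is bounded, so it converges.

If $\Psi_\alpha$ were constant, the analytic expression in (3.1) would be constant for all $p>0$. Its unit difference is $\mathcal P^*(p)-\alpha p+\mathcal P(\alpha)$, which does not vanish identically.

For $\varrho=3$, we have $\Psi_\alpha'''(p)=\frac b4\zeta(\frac32,p)>0$ on $(p_0,p_0+1)$. Thus $\Psi_\alpha''$ is strictly increasing there. Two integrations by parts give

$$-4\pi^2\int_0^1\Psi_\alpha(p_0+t)\sin2\pi t\,dt=\int_0^1\Psi_\alpha''(p_0+t)\sin2\pi t\,dt<0.\qquad∎$$

**Proof of Proposition 3.2.** The optimal policies are 1-Lipschitz and vanish at zero. By the Arzelà–Ascoli theorem, (A.2) and the uniqueness in Lemma E.1, the functions $h^*$ converge locally uniformly to the solution for $A\equiv\alpha$. The coefficients of $H_m$ also converge. Hence, on each fixed interval of large phases, $w$ converges uniformly to its deterministic counterpart.

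For $\varrho<3$, Appendix B gives $w-\Psi=O(R^{-\varepsilon})$ on $[R,R+1]$, uniformly in the arrival law. Pass to the limit in the law, and then let $R\to\infty$. Lemma E.1 gives (i).

For $\varrho=3$ we need a corresponding uniform estimate. We may assume $\lambda\le1/50$, so that one value of $m$ serves for all the laws. By (B.3), $|dw/dq|\le C\sqrt{\log q}$. Apply Lemma D.1 to $w$ with

$$\delta=R^{-1/20},\qquad n=\lceil R^{1/10}\rceil,\qquad\omega=C\delta\sqrt{\log R}.$$

Taking the first Fourier coefficient on $[2R,2R+1]$ gives

$$\hat w_{2R}(1)=2^{-\lambda}\hat w_R(1)+O(R^{-1/25}),$$

uniformly in the law. Proposition 3.1(ii) gives $R^\lambda\hat w_R(1)\to c_1/2$. Multiplying by $(2R)^\lambda$ and summing over dyadic scales, we obtain

$$c_1/2=R^\lambda\hat w_R(1)+O(R^{-1/50}),\tag{E.2}$$

again uniformly. Pass to the limit in the law, so that $\lambda\to0$, and then let $R\to\infty$. Lemma E.1 gives (ii).

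The existence of $\sigma_0$ follows because the means lie in the compact interval $[0,N]$. ∎

**Proof of Corollary 3.3.** Proposition 3.1(i) shows that (a) implies (b).

Let $g$ be a log-exp function. By Hardy's theorem, $g-H_m$ has a limit in $[-\infty,\infty]$. For $\varrho<3$ this gives the lower bound in (3.2). Equality holds for $g=H_m+\frac12(\max\Psi+\min\Psi)$.

For $\varrho=3$, the function $g-H_m-c_0$ is eventually of one sign. Hence $\limsup q^\lambda|h^*-g|\ge|c_1|$.

Finally, rescaling the state and input in value iteration gives

$$h^*_{\nu,A}(x)=a^{-1}h^*_{\nu',aA}(ax),\qquad\nu=\nu'a^{\varrho-1}.\tag{E.3}$$

Fix $\nu'$ and let $\nu\to0$. The law of $aA$ satisfies A1 and A2, and its variance tends to zero. Proposition 3.2 shows that for $\varrho\le3$ the oscillation is nonzero for all small $\nu$. The class of log-exp functions is invariant under (E.3), so (b) fails. ∎

## References

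[1] W. Chen, D. Huang, A. A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn and A. Wierman. Approximate dynamic programming using fluid and diffusion approximations with applications to power management. arXiv:1307.1759, 2013.

[2] S. Meyn. *Control Techniques for Complex Networks*. Cambridge University Press, 2007.

[3] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research* 49, 2001.

[4] A. Wierman, L. L. H. Andrew and A. Tang. Power-aware speed scaling in processor sharing systems. *Proc. IEEE INFOCOM*, 2009.

[5] A. Braverman, I. Gurvich and J. Huang. On the Taylor expansion of value functions. *Operations Research* 68, 2020. arXiv:1804.05011.

[6] M. Abeille, B. Bouchard and L. Croissant. Diffusive limit approximation of pure-jump optimal stochastic control problems. arXiv:2106.12848, 2021.

[7] U. Rösler. The tail $\sigma$-field of time-homogeneous one-dimensional diffusion processes. *Annals of Probability* 7, 847–857, 1979.

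[8] P. Flajolet, X. Gourdon and P. Dumas. Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science* 144, 1995.

[9] A. Deaton and G. Laroque. On the behaviour of commodity prices. *Review of Economic Studies* 59, 1992.

[10] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[11] J.-P. Allouche and J. Shallit. The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and Their Applications*, Springer, 1999.

[12] G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.

[13] *NIST Digital Library of Mathematical Functions*, Chapter 25.
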